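# Learning Mixtures of Arbitrarily Many Gaussians in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample from a mixture of Gaussians is produced by drawing a mean and a covariance matrix from a *mixing distribution*, and then drawing one point of $\mathbb R^n$ from the resulting Gaussian. When the covariances are unknown, existing efficient algorithms need the mixing distribution to have few atoms. Ge, Huang and Kakade, for example, learn $k$ randomly perturbed Gaussians from six moments when $n\ge\Omega(k^2)$.

We remove the restriction on the number of components. Suppose the parameters lie in the affine hull of $k\le n/60$ unknown, randomly perturbed Gaussians. The mixing distribution on this hull is arbitrary: it may be continuous, and it may be chosen after the perturbation. We estimate its moments of any fixed order with polynomial time and samples. The dimension is optimal up to the constant, because mixing distributions on an affine space of dimension greater than $n$ are not identifiable.

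As a special case, we learn smoothed mixtures of $k\le n/60$ general Gaussians from their first *four* moments. Three moments do not suffice, and neither do four once $k\ge n+3$. The results follow from deterministic rank conditions. The main step uses tensor scaling to find pairs of directions whose covariance is the same in every component.

## 1 Introduction

Gaussian mixtures are the standard model for a heterogeneous population, and they have been fitted by the method of moments since Pearson (1894). In its general form the model consists of a distribution $\pi$ on pairs $\theta=(\mu,\Sigma)$. For each sample a fresh $\theta$ is drawn from $\pi$, and a single point $X\sim\mathcal N(\mu,\Sigma)$ is revealed. We want to learn $\pi$.

Algorithmic work has concentrated on distributions with $k$ atoms. Belkin and Sinha (2010) and Moitra and Valiant (2010) learn these in polynomial time for fixed $k$, and the latter show that exponentially many samples in $k$ can be necessary. Hsu and Kakade (2013) avoid this bound for spherical components with linearly independent means. Ge, Huang and Kakade (2015), henceforth GHK, avoid it for general covariances in a smoothed model, using six moments and dimension $n\ge\Omega(k^2)$. They conjectured that higher moments would lower the dimension to $k^{1+\epsilon}$, and perhaps to $k^\epsilon$.

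Later work pursued this through decompositions of sums of powers. Garg, Kayal and Saha (2020) recover polynomially many generic zero-mean components from exact moments of high order. Bafna, Hsieh, Kothari and Xu (2022) improve the tradeoff, and recover $\widetilde O(n)$ components from the sixth moment alone. Their algorithm is shown to tolerate inverse-polynomial error only for fully random components, so it does not give learning from samples in the smoothed model. The noise-tolerant framework of Chandra et al. (2024) relies on conjectured singular value bounds. A smoothed analysis of the sixth-moment algorithm was announced by Bhaskara et al. (2024), but is withdrawn in the corrected version of their paper.

These algorithms split a moment into one term per component. They do not apply when the population varies continuously or has exponentially many types. The natural goal in that case is to estimate the moments of $\pi$. This is easy if the covariance is known (Wu and Yang, 2020). It is also possible when several samples share a latent draw, as in Li, Rabani, Schulman and Swamy (2015). With unknown covariances and one sample per draw, the data reveal only a symmetrization of $\mathbb E\,\Sigma^{\otimes d}$, which GHK call the *folded* moment. In fact $\pi$ need not be identifiable (Teicher, 1960), and classical conditions for identifiability (Bruni and Koch, 1985) come with no efficient algorithm.

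**Question:** *In high dimensions, can we efficiently estimate the moments of a mixing distribution over unknown covariances, with no bound on the number of components?*

**Our Results.** We can, provided the parameters lie in a smoothed affine space whose dimension is a small constant fraction of $n$.

**Theorem 1.1** (informal statement of Theorems 3.2 and 3.4). *Let $n\ge60k$, and let $\pi$ be any bounded distribution on the affine hull of $k$ unknown, randomly perturbed Gaussians. For every fixed $d$, the moments of $\pi$ of order at most $d$ can be estimated with polynomial time and samples.*

No separation, minimum weight or non-degeneracy of $\pi$ is assumed. So any moment method for directly observed data can be run on the hidden parameters. For instance, we learn factorial mixtures with $2^{\Omega(n)}$ components and distinct covariances (Corollary 6.2). For ordinary finite mixtures we get the following.

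**Theorem 1.2** (informal statement of Theorems 3.3 and 3.4). *If $n\ge60k$, a smoothed mixture of $k$ general Gaussians can be learned with polynomial time and samples from its first four moments. If only the covariances are perturbed, six moments suffice.*

This gives the $k^{1+\epsilon}$ form of the GHK conjecture with $\epsilon=0$, and it lowers the order of the moments instead of raising it. Both moment orders are optimal. The linear dimension in Theorem 1.1 and in the four-moment result is optimal up to the constant (Theorem 3.5). We do not treat $k\gg n$ independently perturbed components.

**Techniques.** We keep the plan of GHK: find the span of the covariances, and then unfold the moments inside it. Their unfolding step uses only the span and not the individual components, which is what suggests our problem. We also borrow their ideas of projecting away the means and the vectors $\Sigma v$, and of working with $\Sigma+\mu\mu^\top$.

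The difficulty is to find the span. The dimension count behind the GHK method stops at $k\approx n^{2/3}$. Higher moments cannot help for a general $\pi$ (Remark 3.6). We use instead that every cubic slice of the fourth cumulant, once the means are removed, vanishes on a subspace of codimension $k$. In other words, it has low slice rank.

Tensors of low slice rank can be shrunk to zero by volume-preserving changes of basis (Blasiak et al., 2017; Derksen, 2020). Our Lemma 5.1 is a noise-tolerant algorithmic form of this fact, in the style of tensor scaling (Bürgisser et al., 2018). Our main deterministic condition is that every combination of certain quadratic forms has high rank. Such conditions are familiar in commutative algebra (Ananyan and Hochster, 2012).

**Organization.** Section 2 fixes notation, and Section 3 states the results and the moment identities. Section 4 outlines the algorithm, and Section 5 analyzes its steps. Section 6 treats finite mixtures. The appendices prove three technical lemmas, the smoothed analysis and the lower bounds.

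## 2 Notations

**Vectors, matrices and tensors.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, including on pairs $(m,A)$ of a vector and a symmetric matrix. The operator norm is $\|\cdot\|_{op}$, and $\sigma_j$ is the $j$-th largest singular value. Tensors are viewed as multilinear forms, so $m(x)=\langle m,x\rangle$ and $A(x,y)=x^\top Ay$.

**Linear subspaces.** $T|_S$ is the restriction of all arguments of $T$ to the subspace $S$. Codimension is taken in $\mathbb R^n$ unless stated otherwise. Restricting a symmetric matrix to a subspace of codimension $t$ deletes $t$ rows and $t$ columns in a suitable basis. Hence

$$\sigma_j(A|_S)\ge\sigma_{j+2t}(A).\tag{1}$$

**Computation.** As in GHK, we count real arithmetic operations and treat the singular value decomposition as a polynomial-time primitive.

## 3 Main results

### 3.1 Regular Mixtures and Smoothed Analysis

Let $\Theta=\{(\mu,\Sigma):\|\mu\|\le1,\ 0\preceq\Sigma\preceq I_n\}$. All mixing distributions are supported on $\Theta$.

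**Definition 3.1** (Regularity). Let $1\le r\le n/25$ and $0<\gamma\le1$. A distribution $\pi$ is *$(r,\gamma)$-regular* if it is supported on a translate of a linear space $L$ with $\dim L\le r$ and

$$\sigma_{25r}(A)\ge\gamma\,\|(m,A)\|\qquad\text{for all }(m,A)\in L.$$

This is a condition on $L$ alone. The algorithm knows $r$ and $\gamma$, but not $L$.

**Theorem 3.2** (Main theorem). *Let $\pi$ be $(r,\gamma)$-regular, let $d\ge3$ and $\epsilon,\beta\in(0,1/2)$, and put $K=dn/(\gamma\beta)$. There is an algorithm with time and sample complexity $K^{O(d)}\epsilon^{-O(1)}$ that, with probability at least $1-\beta$, outputs*

1. *estimates of $\mathbb E\,\theta^{\otimes j}$ for $1\le j\le d$, each with error at most $\epsilon$;*
2. *an affine space $F$ of dimension at most $r$ with $\mathbb E\operatorname{dist}(\theta,F)^2\le\epsilon^2$.*

*It uses only the empirical moments of $X$ of order at most $2d$.*

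Since $\Theta$ is compact and $d$ is arbitrary, the law of $X$ determines $\pi$ among $(r,\gamma)$-regular distributions.

**Theorem 3.3** (Finite mixtures). *Let $\pi$ have $k\ge2$ atoms $(\mu_i,\Sigma_i)\in\Theta$ with weights $w_i\ge\omega$. Suppose that*

$$\sigma_{25k}\Big(\sum_ic_i\Sigma_i\Big)\ge\gamma\|c\|\qquad\text{whenever }\sum_ic_i=0.\tag{2}$$

*Then, with probability $1-\beta$, the weights, means and covariances can be learned to accuracy $\epsilon$, up to permutation, with $\operatorname{poly}(n,1/\gamma,1/\omega,1/\epsilon,1/\beta)$ time and samples. It is enough to use the empirical moments of order at most*

- *(a) six, for arbitrary means;*
- *(b) five, if $\|\mu_i-\mu_j\|\ge\gamma$ for all $i\ne j$;*
- *(c) four, if $\|\sum_ic_i\mu_i\|\ge\gamma\|c\|$ whenever $\sum_ic_i=0$.*

We use the smoothed model of GHK. An adversary picks $k$ Gaussians. Independent $\mathcal N(0,\rho^2)$ noise, with $\rho\le1/n$, is added to each coordinate of each mean and to each above-diagonal entry of each covariance, keeping the matrices symmetric. The adversary then resets the diagonals. Only outcomes in which the resulting parameters $\theta_1,\dots,\theta_k$ lie in $\Theta$ count as instances.

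**Theorem 3.4** (Smoothed instances). *Let $k\ge2$ and $n\ge60k$. Outside an event of probability $2^{-n}$, condition (2) and the condition in (c) hold with $\gamma=\rho^3/2$. In that case every distribution on $\Theta\cap\operatorname{aff}(\theta_1,\dots,\theta_k)$ is $(k,\rho^3/(2n))$-regular. Only the condition in (c) uses the perturbation of the means.*

**Theorem 3.5** (Limits).

1. *Let $F$ be any affine space of dimension greater than $n$ that meets the interior of $\Theta$. Then two different distributions on $F\cap\Theta$ give the same law of $X$.*
2. *Consider a mixture of $k\ge3$ Gaussians in the interior of $\Theta$, with positive weights and affinely independent matrices $\Sigma_i+\mu_i\mu_i^\top$. Other $k$-component mixtures match its first three moments if $\mu_1\ne\mu_2$, its first four if $k\ge n+3$, and its first five if all means are zero.*

Part 1 shows that Theorem 3.2 cannot hold for every $d$ when $\dim L>n$. Part 2 is elementary and is included for completeness. Defects at orders three and four were found by Améndola, Ranestad and Sturmfels (2016), and the zero-mean ambiguity is noted by Bafna et al. (2022).

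### 3.2 Moment Structure

Write $\mathbb E\theta=(\bar\mu,\bar\Sigma)$, and define the random variables

$$(m,A)=\theta-\mathbb E\theta\in L,\qquad Q=A+mm^\top .$$

Then $\|m\|\le2$ and $\|A\|_{op}\le1$. Conditioning on $\theta$ gives

$$\log\mathbb E\,e^{\langle x,X\rangle}=\bar\mu(x)+\tfrac12\bar\Sigma(x,x)+\log\mathbb E\,e^{m(x)+A(x,x)/2}.$$

Let $\kappa_j$ be the $j$-th cumulant tensor of $X$. Then $\kappa_1=\bar\mu$ and $\kappa_2=\bar\Sigma+\mathbb E\,mm^\top$. For $j\ge3$, comparing coefficients gives a case of the law of total cumulance (Brillinger, 1969):

$$\kappa_j(x_1,\dots,x_j)=\sum_{\mathcal P}\operatorname{cum}(Y_b:b\in\mathcal P).\tag{3}$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$ into singletons and pairs, with $Y_{\{a\}}=m(x_a)$ and $Y_{\{a,a'\}}=A(x_a,x_{a'})$. These variables are centered, so a joint cumulant of two or three of them is the expectation of their product. In particular,

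$$\kappa_3(x,y,z)=\mathbb E\big[m(x)m(y)m(z)+m(x)A(y,z)+m(y)A(x,z)+m(z)A(x,y)\big].\tag{4}$$

**Remark 3.6.** Suppose $\mu=0$ and the cumulants of $\pi$ of orders $3,\dots,d$ vanish, as they do for a suitable product of Gauss–Hermite quadrature rules. Then $\kappa_5=\dots=\kappa_{2d}=0$ by (3). An algorithm that handles every $\pi$ from moments of bounded order must therefore extract $L$ from the fourth moments.

## 4 Algorithm Outline for Arbitrary Mixing Distributions

**Step 1. Span Finding.**

- **(a)** Find a subspace $B_0$ of codimension at most $4r$ on which $m$ nearly vanishes.
- **(b)** For any given unit vector $v$, find a subspace $B_v\subseteq B_0$ of codimension at most $8r$ on which $A(v,\cdot)$ nearly vanishes.
- **(c)** Set $S=B_y$ for a random $y\in B_0$. Find orthonormal matrices $H_1,\dots,H_s$ whose span nearly contains $A|_S$. Let $h\in\mathbb R^s$ be the unobserved vector with $h_a=\langle H_a,A|_S\rangle$.

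**Step 2. Unfolding.** Solve linear systems for the moments of $h$, and for the correlations of $h$ with $m$ and $Q$.

**Step 3. Regression.** Express $\theta$ as an affine function of $h$.

**Error conventions.** Suppose the moments of $X$ of order at most $2d$ are given with entrywise error $\delta$. A quantity is *moderate* if it is at most $K^{Cd}$. It is *negligible* if it is at most $K^{Cd}\delta^{1/C}$. Here $C$ is an absolute constant that may change between occurrences. These bounds are uniform over the unit vectors involved, and the algorithm can compute them.

We chain only a bounded number of such estimates. So taking $\delta=K^{-C'd}\epsilon^{C'}$, for a large absolute constant $C'$, makes every negligible quantity below smaller than $\epsilon$ divided by any of the moderate ones.

For tensors, $T\approx T'$ means that $\|T-T'\|$ is negligible. For functions of $\theta$, $f\approx f'$ means that $(\mathbb E\|f-f'\|^2)^{1/2}$ is negligible. A quantity is *known* if we can compute it with negligible error. We use three simple facts.

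- The cumulants $\kappa_1,\dots,\kappa_{2d}$ are known. We call their estimates $\widehat\kappa_j$.
- Take at most $2d$ random variables bounded by $K^C$. Their joint moments and cumulants change negligibly if each $f$ is replaced by some $f'\approx f$ that is also bounded by $K^C$.
- For forms of degree at most $2d$ in at most $n$ variables, the Frobenius norm and the maximum on the unit sphere differ by a moderate factor.

## 5 Implementing the Steps

### Step 1: Span Finding

This step rests on three lemmas. The first finds a large subspace on which a cubic is small.

**Lemma 5.1** (Scaling). *Let $T$ be a symmetric 3-tensor on a Euclidean space $V$ of dimension at least $5r$. Suppose $T|_W=0$ for an unknown subspace $W$ of codimension at most $r$ in $V$. Suppose we are given $\tau\in(0,1)$ and a symmetric $\widehat T$ with $\|\widehat T\|\le1$ and $\|\widehat T-T\|\le\tau$. Then, with $O(1+\log(1/\tau))$ singular value decompositions, we can find a subspace $B$ of codimension at most $4r$ in $V$ such that $\|T|_B\|\le11\tau^{1/5}$.*

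The proof is in Appendix A. After rescaling, the lemma gives $T|_B\approx0$ whenever $T$ is known and has moderate norm.

The subspace $B$ need not be close to $W$. Indeed $W$ may be undetectable, since $\pi$ can have arbitrarily small variance in some directions of $L$. The next lemma extracts what we need without any lower bound on these variances.

**Lemma 5.2** (Testing). *Let $f=\langle\phi,(m,A)\rangle$ with $\|\phi\|\le1$, and let $S$ have codimension at most $12r$. Then $\mathbb Ef^2\le\gamma^{-1}\big\|\mathbb E[fA]|_S\big\|$.*

*Proof.* The pair $\zeta=(\mathbb E[fm],\mathbb E[fA])$ lies in $L$. By regularity and (1),

$$\mathbb Ef^2=\langle\phi,\zeta\rangle\le\|\zeta\|\le\gamma^{-1}\sigma_{25r}(\mathbb E[fA])\le\gamma^{-1}\sigma_1(\mathbb E[fA]|_S).\qquad\square$$

The third lemma, proved in Appendix B, says that one random vector detects a whole space of high-rank matrices.

**Lemma 5.3.** *Let $H$ be a linear map from a Euclidean space of dimension at most $r$ to symmetric matrices of size at most $n$. Suppose $\|H(c)\|_{op}\le\|c\|$ and $\sigma_{2r}(H(c))\ge\gamma\|c\|$ for all $c$. Let $y$ be a uniformly random unit vector. Then, with probability at least $1-\beta$,*

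$$\|H(c)y\|\ge\eta\|c\|\quad\text{for all }c,\qquad\text{where }\eta=\frac{\beta^2\gamma^2}{48n}.$$

**Step 1 (a). Remove the means.** Let $W_0$ be the orthogonal complement of the vector parts of $L$. It has codimension at most $r$, and $\kappa_3|_{W_0}=0$ by (4). Lemma 5.1 gives a subspace $B_0$ of codimension at most $4r$ with $\kappa_3|_{B_0}\approx0$.

**Claim 5.4.** *$m(x)\approx0$ for every unit $x\in B_0$.*

*Proof.* For $y,z\in B_0\cap W_0$, formula (4) reduces to $\kappa_3(x,y,z)=\mathbb E[m(x)A](y,z)$. So $\mathbb E[m(x)A]$ is negligible on a subspace of codimension at most $5r$. Apply Lemma 5.2. $\square$

**Step 1 (b). Remove the covariances with a given direction.** For a unit $v\in\mathbb R^n$, define a tensor on $B_0$ by

$$T_v(x,y,z)=\mathbb E\big[A(v,x)A(y,z)+A(v,y)A(x,z)+A(v,z)A(x,y)\big].$$

Every other term of $\kappa_4(v,x,y,z)$ in (3) has at least two singletons, so it involves $m(x)$, $m(y)$ or $m(z)$. By Claim 5.4, $T_v\approx\kappa_4(v,\cdot,\cdot,\cdot)|_{B_0}$. Thus $T_v$ is known. It vanishes exactly on

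$$W_v=\{x\in B_0:A'(v,x)=0\text{ for all }(m',A')\in L\},$$

which has codimension at most $r$ in $B_0$. Lemma 5.1 gives a subspace $B_v$ of codimension at most $4r$ in $B_0$ with $T_v|_{B_v}\approx0$.

**Claim 5.5.** *$A(v,x)\approx0$ for every unit $x\in B_v$. Moreover, for all unit $v,v'\in\mathbb R^n$,*

$$\kappa_3(v,\cdot,\cdot)|_{B_0}\approx\mathbb E\big[m(v)\,A|_{B_0}\big],\qquad\kappa_4(v,v',\cdot,\cdot)|_{B_v}\approx\mathbb E\big[Q(v,v')\,A|_{B_v}\big].\tag{5}$$

*Proof.* For $y,z\in B_v\cap W_v$ we have $T_v(x,y,z)=\mathbb E[A(v,x)A](y,z)$. This subspace has codimension at most $9r$, so Lemma 5.2 gives $A(v,x)\approx0$.

The first formula in (5) follows from (4) and Claim 5.4. For the second, expand $\kappa_4(v,v',y,z)$ by (3), with unit $y,z\in B_v$. Discard the terms that involve $m(y)$, $m(z)$, $A(v,y)$ or $A(v,z)$. What remains is $\mathbb E[A(v,v')A(y,z)]+\mathbb E[m(v)m(v')A(y,z)]$. $\square$

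**Step 1 (c). Find the span of the restricted covariances.** Choose a uniformly random unit $y\in B_0$, and set $S=B_y$. By (1), Lemma 5.3 applies to the map $(m',A')\mapsto A'|_{B_0}$ on $L$. Assume its conclusion from now on. Taking adjoints, we obtain:

$$\text{every functional of norm }\le1\text{ on }L\text{ has the form }(m',A')\mapsto A'(y,x),\text{ with }x\in B_0,\ \|x\|\le1/\eta.\tag{6}$$

Define two linear maps from $B_0$ to the symmetric matrices on $S$:

$$\Gamma x=\mathbb E\big[A(y,x)\,A|_S\big],\qquad\widehat\Gamma x=\widehat\kappa_4(y,x,\cdot,\cdot)|_S .$$

By (5) and $m(y)\approx0$, we have a negligible bound $\xi>0$ on $\|\widehat\Gamma-\Gamma\|_{op}$. Let $H_1,\dots,H_s$ be the left singular vectors of $\widehat\Gamma$ with singular value at least $\sqrt\xi$. Put

$$H(c)=\sum_ac_aH_a,\qquad h=\big(\langle H_a,A|_S\rangle\big)_{a\le s}.$$

Then $\mathbb Eh=0$ and $\|h\|\le\sqrt n$. The next lemma needs no gap in the spectrum of $\Gamma$.

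**Lemma 5.6** (Correctness and stability). *We have $s\le\dim L$, and:*

1. *If $S'\subseteq S$ has codimension $t$ in $\mathbb R^n$ and $j+2t\le25r$, then $\sigma_j(H(c)|_{S'})\ge\frac\gamma2\|c\|$ for all $c$.*
2. *$A|_S\approx H(h)$.*
3. *$(m,A)\approx\Lambda h$ for some linear map $\Lambda$ with $\|\Lambda\|_{op}\le1/\gamma$.*

*Proof.* The range of $\Gamma$ consists of restrictions of matrices from $L$. So $\operatorname{rank}\Gamma\le\dim L$, and Weyl's inequality gives $s\le\dim L$.

(1) For a unit $c$, write $H(c)=\widehat\Gamma x$ with $\|x\|\le\xi^{-1/2}$. Then $H(c)$ is within $\sqrt\xi$ of $\Gamma x=A'|_S$, for some $(m',A')\in L$. In particular $\|(m',A')\|\ge1-\sqrt\xi$. By regularity and inequality (1),

$$\sigma_j(H(c)|_{S'})\ge\gamma(1-\sqrt\xi)-\sqrt\xi\ge\gamma/2 .$$

(2) Let $Z$ be a symmetric matrix on $S$ of norm one that is orthogonal to every $H_a$. Then $\|\Gamma^*Z\|\le\sqrt\xi+\xi$. By (6), $\langle Z,A|_S\rangle=A(y,x)$ almost surely, for some fixed $x\in B_0$ with $\|x\|\le1/\eta$. Therefore

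$$\mathbb E\langle Z,A|_S\rangle^2=\langle Z,\Gamma x\rangle\le2\sqrt\xi/\eta .$$

Sum over an orthonormal basis of such $Z$.

(3) The map $(m',A')\mapsto A'|_S$ on $L$ has least singular value at least $\gamma$. Apply its pseudoinverse to part 2. $\square$

### Step 2: Unfolding

**Moments of $h$.** For $z\in S$, put $q(z)=(H_a(z,z))_{a\le s}$. Lemma 5.6(2) gives $A(z,z)\approx\langle h,q(z)\rangle$ for unit $z$. Let $p_j(c)$ be the $j$-th cumulant of $\langle h,c\rangle$, which is a form of degree $j$ in $c$. Discarding the terms of (3) that involve $m(z)$, we get

$$\kappa_{2j}(z,\dots,z)\approx(2j-1)!!\;p_j(q(z))\qquad(2\le j\le d),\tag{7}$$

$$\kappa_5(u,z,z,z,z)\approx3\,\mathbb E\big[m(u)\langle h,q(z)\rangle^2\big],\tag{8}$$

for all unit $z\in S$ and $u\in\mathbb R^n$. These are linear equations in the unknown forms. The following lemma, proved in Appendix B, shows that they are well conditioned.

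**Lemma 5.7** (Unfolding). *Let $\eta_0=\gamma^2/(768n)$. Every form $p$ of degree $j\ge1$ on $\mathbb R^s$ satisfies*

$$\max_{\|c\|=1}|p(c)|\le(16/\eta_0^2)^j\max_{z\in S,\ \|z\|=1}|p(q(z))|.$$

So the explicit linear map $p\mapsto p\circ q$ has a left inverse of moderate norm. Solving (7) by least squares makes $p_2,\dots,p_d$ known, and with them the moments of $h$ of order at most $d$. In the same way, (8) makes $\mathbb E[m(u)hh^\top]$ known from five moments.

**Correlations with $h$.** By (5), $\mathbb E[m(e_i)h_a]\approx\langle H_a,\kappa_3(e_i,\cdot,\cdot)|_S\rangle$. So $\mathbb E\,mh^\top$ is known.

Next let $S'=S\cap B_{e_i}$. Both subspaces have codimension at most $4r$ in $B_0$, so $S'$ has codimension at most $12r$. By (5) and Lemma 5.6(2),

$$\kappa_4(e_i,e_j,\cdot,\cdot)|_{S'}\approx H\big(\mathbb E[Q(e_i,e_j)h]\big)\big|_{S'} .$$

By Lemma 5.6(1), the map $c\mapsto H(c)|_{S'}$ has least singular value at least $\gamma/2$. So $\mathbb E[Q\otimes h]$ is known.

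For use in Section 6, we record that

$$\mathbb E\,hh^\top,\quad\mathbb E\,mh^\top,\quad\mathbb E[Q\otimes h]\quad\text{are known from the first four moments of }X.\tag{9}$$

### Step 3: Regression

The covariance of $h$ may be almost singular, so we regress under a norm constraint.

**Lemma 5.8.** *Let $g$ be a random vector of dimension at most $n$ and $f$ a random variable, both bounded by $K^C$. Suppose $f\approx\langle b,g\rangle$ for some $b$ with $\|b\|\le D$, where $D\le K^C$ is given. If $\mathbb E\,gg^\top$ and $\mathbb E\,fg$ are known, then we can compute $\widehat b$ with $\|\widehat b\|\le D$ and $f\approx\langle\widehat b,g\rangle$.*

*Proof.* Minimize the estimate of $\|(\mathbb E\,gg^\top)b'-\mathbb E\,fg\|$ over $\|b'\|\le D$, up to negligible error. This is a convex problem. The residual of $b$ is negligible, and hence so is that of the solution $\widehat b$. Thus $(\mathbb E\,gg^\top)(\widehat b-b)\approx0$. Finally,

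$$\mathbb E\langle\widehat b-b,g\rangle^2\le2D\,\|(\mathbb E\,gg^\top)(\widehat b-b)\|.\qquad\square$$

**Proof of Theorem 3.2.** Each monomial in $X$ of degree at most $2d$ has variance $d^{O(d)}$. By Chebyshev's inequality and a union bound, $K^{O(d)}\delta^{-2}$ samples give all the required moments within $\delta$, with probability at least $1-\beta$.

Run Steps 1 and 2. By Lemma 5.6(3), we may apply Lemma 5.8 to each coordinate of $m$, with $g=h$ and $D=1/\gamma$. This gives a matrix $M$ with $m\approx Mh$. The third moments of $h$ are known, and therefore so is

$$\mathbb E[A\otimes h]=\mathbb E[Q\otimes h]-\mathbb E[m\otimes m\otimes h].$$

Applying Lemma 5.8 to each entry of $A$ now gives a linear map $\mathcal A$ with $A\approx\mathcal Ah$. The quantities $\bar\mu=\kappa_1$ and $\bar\Sigma=\kappa_2-\mathbb E\,mm^\top$ are also known.

We have found an explicit affine map $\Phi$, with coefficients bounded by $K^C$, such that $\theta\approx\Phi(h)$. Output its range, together with the moments of $\Phi(h)$ computed from those of $h$. The algorithm makes $n+2$ calls to Lemma 5.1, and does linear algebra in dimension $n^{O(d)}$. Only the samples and the choice of $y$ can fail, so running it with $\beta/2$ proves the theorem. $\square$

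**Remark 5.9.** The concentration step uses only independence. So the theorem also holds for independent samples $X_t\sim\mathcal N(\theta_t)$, where $\theta_1,\theta_2,\dots$ is any fixed sequence in $\Theta$ that lies in a translate of $L$. In that case $\pi$ is the empirical distribution of the $\theta_t$.

## 6 Learning Finite Mixtures

In this section $d=3$, and we multiply $K$ by $1/\omega$. "Moderate" then means polynomially bounded. We use the standard method of simultaneous diagonalization (Leurgans, Ross and Abel, 1993; Anandkumar et al., 2014).

**Lemma 6.1.** *Let $V$ have columns $v_1,\dots,v_k$, with $\|V\|$ and $1/\sigma_k(V)$ moderate. Suppose that all $|\lambda_i|$, and all $1/|\lambda_i-\lambda_j|$ for $i\ne j$, are moderate. If $N=\sum_iv_iv_i^\top$ and $N'=\sum_i\lambda_iv_iv_i^\top$ are known, then the pairs $(\lambda_i,\pm v_i)$ are known up to permutation.*

*Proof.* Let $UDU^\top$ consist of the top $k$ eigenpairs of the estimate of $N$, and put $Y=UD^{-1/2}$. Then $Y^\top NY\approx I$, so $Y^\top V$ is negligibly close to an orthogonal matrix. Also $Y^\top N'Y=(Y^\top V)\operatorname{diag}(\lambda)(Y^\top V)^\top$. By the theorems of Weyl and Davis–Kahan, the eigenpairs of its estimate give $(\lambda_i,\pm Y^\top v_i)$ with negligible error. Finally, $v_i\approx UU^\top v_i=UD^{1/2}Y^\top v_i$. $\square$

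**Proof of Theorem 3.3.** Let $L=\{\sum_ic_i\theta_i:\sum_ic_i=0\}$. Since $\|\sum_ic_i\theta_i\|\le\sqrt{k(n+1)}\,\|c\|\le n\|c\|$, condition (2) implies:

$$\text{every distribution on }\Theta\cap\operatorname{aff}(\theta_1,\dots,\theta_k)\text{ is }(k,\gamma/n)\text{-regular.}\tag{10}$$

So Section 5 applies. Write $h_i,m_i,Q_i$ for the values of $h,m,Q$ at atom $i$. Because $w_i\ge\omega$, every relation $\approx$ between functions of $\theta$ holds at each atom.

*Reduction to finding the $h_i$.* For a unit $c$ with $\sum_ic_i=0$, Lemma 5.6(2) gives $H(\sum_ic_ih_i)\approx\sum_ic_i\Sigma_i|_S$. By (1) and (2), $\|\sum_ic_ih_i\|\ge\gamma/2$. For a general $c$, apply this to $c-(\sum_ic_i)w$ and use $\sum_iw_ih_i=0$. We get

$$\|c\|\le\Big|\sum_ic_i\Big|+\frac2\gamma\Big\|\sum_ic_ih_i\Big\|.$$

Since $s\le\dim L\le k-1$, the vectors $g_i=(1,h_i)$ form a basis of $\mathbb R^{s+1}=\mathbb R^k$ with moderate condition number.

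Put $g=(1,h)$ and $N=\mathbb E\,gg^\top$. Every function $f$ of the atom is linear in $g$, namely $f=\langle N^{-1}\mathbb E[fg],g\rangle$. By (9) and $\mathbb Em=0$, four moments make $m$ a known linear function of $g$. Then $\mathbb EQ=\mathbb E\,mm^\top$ is known, so the same holds for $Q$. We also know $\bar\mu$ and $\bar\Sigma$, and

$$\mu_i=\bar\mu+m_i,\qquad\Sigma_i=\bar\Sigma+Q_i-m_im_i^\top .$$

It remains to find the $w_i$ and $g_i$.

Suppose $\mathbb E[f\,gg^\top]$ is known for a moderate $f$ whose $k$ values have inverse-moderate gaps. Then Lemma 6.1 returns the vectors $\pm\sqrt{w_i}\,g_i$. Their first coordinates give the signs and the weights. We now supply such an $f$. In each case $u$ is a uniformly random unit vector, and the gaps hold with probability $1-\beta$ by anti-concentration and a union bound over pairs.

*(a) Six moments.* Take $f=\langle u,h\rangle$. We have $\|h_i-h_j\|\ge\gamma/2$, and the moments of $h$ of order at most three are known by (7).

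*(b) Five moments.* Take $f=m(u)$. The matrix $\mathbb E[f\,gg^\top]$ is known by (8) and (9).

*(c) Four moments.* Substituting $A=Q-mm^\top$ in (4) gives

$$2\,\mathbb E\,m(x)^3=3\,\mathbb E[m(x)Q(x,x)]-\kappa_3(x,x,x).$$

The right side is known, because $m$ and $Q$ are known linear functions of $g$ and $N$ is known. Hence $\mathbb E\,m^{\otimes3}$ is known.

By the hypothesis in (c), the map $\sum_ic_im_i\mapsto\sum_ic_ih_i$, for $\sum_ic_i=0$, is well defined. Its norm is at most $n/\gamma$. Taking $c=e_i-w$ shows that it sends $m_i$ to $h_i$. Lemma 5.8, with $m$ as the regressor, therefore finds a matrix $M'$ with $h\approx M'm$. So the third moments of $h$ are known, and we proceed as in (a).

Running the algorithm with $\beta/3$ completes the proof. $\square$

The same tools recover structured mixtures with exponentially many components.

**Corollary 6.2** (Factorial mixtures). *Let $\theta=\theta_0+\sum_{a=1}^rb_a\theta_a\in\Theta$, where the $b_a$ are independent Bernoulli variables with means $p_a\in[\omega,\frac12-\omega]$. Write $\theta_a=(m_a,A_a)$, and suppose $\sigma_{25r}(\sum_ac_aA_a)\ge\gamma\|c\|$ for all $c$. Then all $p_a$ and $\theta_a$ can be learned from six moments, with the guarantees of Theorem 3.3.*

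*Proof.* As in (10), $\pi$ is $(r,\gamma/n)$-regular. Put

$$v_a=\sqrt{p_a(1-p_a)}\,\theta_a,\qquad\alpha_a=\frac{1-2p_a}{\sqrt{p_a(1-p_a)}}\ge4\omega .$$

The second and third central moments of $\theta$ are $\sum_av_a^{\otimes2}$ and $\sum_a\alpha_av_a^{\otimes3}$. Both are known by Theorem 3.2. Contract the third with a random unit vector $u$, and put $\lambda_a=\alpha_a\langle u,v_a\rangle$. With probability $1-\beta$, the numbers $|\langle u,v_a\rangle|$ and the gaps between the $\lambda_a$ are inverse-moderate.

Lemma 6.1 gives $(\lambda_a,\pm v_a)$. The ratio $\lambda_a/\langle u,\pm v_a\rangle$ gives the sign and $\alpha_a$. This determines $p_a$ stably, since $|d\alpha/dp|\ge4$. We then read off $\theta_a$, and $\theta_0=\mathbb E\theta-\sum_ap_a\theta_a$. $\square$

By Appendix C, the rank condition holds with high probability for $r\le n/60$ perturbed matrices $A_a$. The mixture then has $2^r$ components with distinct covariances.

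## 7 Conclusion

For smoothed Gaussian mixtures, the moments of the mixing distribution can be estimated efficiently whenever the parameters span at most a small constant fraction of $n$ dimensions. The number of components plays no role. Beyond $n$ dimensions, the mixing distribution is not identifiable. For finite mixtures, the method attains the smallest possible moment order and, up to a constant, the largest number of components that this order allows.

We have not optimized the constant $60$ or the exponents, which are large. We do not know whether four moments suffice for efficient learning when $k$ is close to $n$. For a single fixed $d$, Theorem 3.5 also leaves room for families of superlinear dimension. Our method cannot reach them, because the subspaces $W_v$ become trivial.

## Appendix A Proof of the Scaling Lemma

*Algorithm.* Let $\lambda=0.9^{1/6}$ and $G_0=I$, and write $T_t=\widehat T(G_t\,\cdot,G_t\,\cdot,G_t\,\cdot)$. While $\|T_t\|>10\tau$, let $P$ project onto the top $r$ left singular vectors of $T_t$, flattened along its first index, and set

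$$G_{t+1}=G_t\big(I-(1-\lambda)P\big).$$

On stopping at time $t$, return the span $B$ of the left singular vectors of $G_t$ with singular value at least $\lambda^{t/4}$.

*Each step shrinks the tensor.* Given an orthogonal projection $R$, choose an orthonormal basis that diagonalizes it. Draw a triple of indices with probability proportional to the square of the corresponding entry of $T_t$. Let $\nu_R\in\{0,1,2,3\}$ count the indices that lie in the range of $R$. By symmetry,

$$\mathbb E\nu_R=3\,\|T_t(R\,\cdot,\cdot,\cdot)\|^2/\|T_t\|^2 .$$

So $P$ maximizes $\mathbb E\nu_R$ among projections of rank at most $r$.

Now let $R$ project onto $(G_t^{-1}W)^\perp$. The tensor $T(G_t\,\cdot,G_t\,\cdot,G_t\,\cdot)$ vanishes on $G_t^{-1}W$, and $\|G_t\|_{op}\le1$. Hence the restriction of $T_t$ to $G_t^{-1}W$ has norm at most $\tau<\|T_t\|/10$. Thus $\Pr[\nu_R=0]\le0.01$, and $\mathbb E\nu_P\ge\mathbb E\nu_R\ge0.99$.

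By convexity, $0.9^{\nu/3}\le1-\nu/30$ on $[0,3]$. Therefore

$$\frac{\|T_{t+1}\|^2}{\|T_t\|^2}=\mathbb E\,\lambda^{2\nu_P}\le1-\frac{0.99}{30}\le e^{-1/30}.$$

So $\|T_t\|\le e^{-t/60}$, and the algorithm stops at a time $t\le60\ln(1/\tau)$.

*Few directions shrink much.* The singular values of $G_t$ are at most $1$, and their product is $\lambda^{rt}$. So fewer than $4r$ of them are below $\lambda^{t/4}$, which bounds the codimension of $B$. On $B$, the map $G_t^{-1}$ has norm at most $\lambda^{-t/4}$. Since $7.5\ln(10/9)<0.8$,

$$\|\widehat T|_B\|\le\lambda^{-3t/4}\|T_t\|\le(10/9)^{t/8}\cdot10\tau\le10\tau^{1/5}.$$

Adding $\|\widehat T-T\|\le\tau$ proves Lemma 5.1. $\square$

## Appendix B Spaces of High-Rank Matrices

**Proof of Lemma 5.3.** Write $y=g/\|g\|$, where $g$ is a standard Gaussian vector. Put $D=\sqrt{2n/\beta}$ and $\tau=\beta\gamma^2/(24D)$. By Markov's inequality, $\|g\|\le D$ with probability at least $1-\beta/2$.

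Fix a unit $c$. If $\|H(c)g\|\le2\tau$, then $2r$ coordinates of $g$ in an eigenbasis of $H(c)$ are at most $2\tau/\gamma$ in absolute value. This has probability at most $(2\tau/\gamma)^{2r}$.

Take a $(\tau/D)$-net of the unit sphere with at most $(3D/\tau)^r$ points. A union bound over the net costs at most $(12D\tau/\gamma^2)^r\le\beta/2$. Outside the two bad events, $\|H(c)g\|\ge\tau$ for every unit $c$. Hence $\|H(c)y\|\ge\tau/D=\eta$. $\square$

**Proof of Lemma 5.7.** By Lemma 5.6(1), the map $H$ satisfies the hypothesis of Lemma 5.3 with $\gamma/2$ in place of $\gamma$. Taking $\beta=1/2$, we obtain a unit $z_0\in S$ with $\|H(c)z_0\|\ge\eta_0\|c\|$ for all $c$.

The derivative of $q$ at $z_0$ has adjoint $c\mapsto2H(c)z_0$. So it has a right inverse $R$ with $\|R\|_{op}\le1/(2\eta_0)$, and

$$q(z_0+Ru)=q(z_0)+u+q(Ru).$$

The $H_a$ are orthonormal, so Bessel's inequality gives $\|q(z)\|\le\|z\|^2$. If $\|v\|\le\eta_0^2/2$, the map $u\mapsto v-q(Ru)$ therefore sends the ball of radius $\eta_0^2$ into itself. By Brouwer's theorem it has a fixed point. Thus $q(z_0)+v=q(z)$ for some $z\in S$ with $\|z\|\le2$.

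Let $M$ be the maximum of $|p\circ q|$ on the unit sphere of $S$. For a unit $c$, the polynomial $t\mapsto p(q(z_0)+tc)$ is bounded by $4^jM$ on $|t|\le\eta_0^2/2$. Its coefficient of $t^j$ is $p(c)$. Chebyshev's bound on leading coefficients gives

$$|p(c)|\le2^{j-1}(2/\eta_0^2)^j\,4^jM\le(16/\eta_0^2)^jM.\qquad\square$$

## Appendix C Smoothed Analysis

**Proof of Theorem 3.4.** Put $p=\lfloor n/2\rfloor\ge30k$, $R=25k$ and $\tau=\rho^3$. For $c\in\mathbb R^k$, let $Z(c)$ be the block of $\sum_ic_i\Sigma_i$ with rows $1,\dots,p$ and columns $p+1,\dots,2p$. It contains no diagonal entry. For a fixed unit $c$, it is a fixed matrix plus independent $\mathcal N(0,\rho^2)$ entries.

Suppose $\sigma_R(Z(c))\le\tau$. Then $Z(c)$ is within $\tau$, in operator norm, of a matrix $Z'$ of rank less than $R$. Among the columns of $Z'$, choose a basis of maximal volume, indexed by $J$. By Cramer's rule, every other column of $Z'$ is a combination of these with coefficients in $[-1,1]$. So every column of $Z(c)$ outside $J$ is within $R\tau$ of the span of the columns of $Z(c)$ in $J$.

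Fix $J$ and condition on its columns. The event just described confines at least $(p-R)^2$ independent Gaussian variables, each of variance $\rho^2$, to intervals of length $2R\tau$. We have $(p-R)^2\ge5k\cdot p/6\ge p$ and $2R\le n\le1/\rho$. Summing over $J$ gives

$$\Pr[\sigma_R(Z(c))\le\tau]\le2^p(R\tau/\rho)^p\le\rho^p .$$

If the means are perturbed, we also have $\Pr[\|\sum_ic_i\mu_i\|\le\tau]\le(\tau/\rho)^n\le\rho^p$.

Take a $\tau/(2\sqrt k)$-net of the unit sphere in $\mathbb R^k$, with at most $(6\sqrt k/\tau)^k\le\rho^{-4k}$ points. The union of the bad events over the net has probability at most $2\rho^{p-4k}\le2\rho^{n/3}\le2^{-n}$.

When $\|\Sigma_i\|_{op}\le1$ and $\|\mu_i\|\le1$, both $\sigma_R(Z(c))$ and $\|\sum_ic_i\mu_i\|$ are $\sqrt k$-Lipschitz in $c$. So outside the bad events, both are at least $\tau/2$ for every unit $c$. Since $\sigma_R(\sum_ic_i\Sigma_i)\ge\sigma_R(Z(c))$, this proves the two conditions. Regularity follows from (10). $\square$

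The bound on singular values did not use $\sum_ic_i=0$ or positive semidefiniteness. It therefore also applies to the matrices $A_a$ of Corollary 6.2, which have operator norm at most one.

## Appendix D Lower Bounds

**Proof of Theorem 3.5, part 1.** Parametrize $F$ as $\theta_0+\sum_{a=1}^rt_a(m_a,A_a)$, where $r=\dim F$ and $\theta_0=(\mu_0,\Sigma_0)$ is interior to $\Theta$. Put $f_a(x)=m_a(x)+A_a(x,x)/2$. For a distribution $\pi$ of $t$,

$$\mathbb E\,e^{\langle x,X\rangle}=e^{\mu_0(x)+\Sigma_0(x,x)/2}\int e^{\langle t,f(x)\rangle}\,d\pi(t).$$

The $f_a$ are $r>n$ polynomials in $n$ variables. So $P(f(x))\equiv0$ for some nonzero real polynomial $P$.

Let $D$ be a ball of parameters $t$ that lies inside $\Theta$. Let $\varphi\ne0$ be a smooth function supported in $D$, and put $\psi=P(-\partial)\varphi$. Integration by parts gives

$$\int e^{\langle t,u\rangle}\psi(t)\,dt=P(u)\int e^{\langle t,u\rangle}\varphi(t)\,dt .$$

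The right side is a nonzero analytic function, so $\psi\ne0$. It vanishes at every $u=f(x)$, including $u=0$. Adding a small multiple of $\psi$ to the uniform density on $D$ therefore gives a different probability density with the same law of $X$.

**Proof of part 2.** Put $\ell_i=\mu_i(x)$ and $R_i=\Sigma_i(x,x)+\ell_i^2$. The first four moments of $\langle x,X\rangle$ are

$$\sum_iw_i\ell_i,\qquad\sum_iw_iR_i,\qquad\sum_iw_i(3\ell_iR_i-2\ell_i^3),\qquad\sum_iw_i(3R_i^2-2\ell_i^4).$$

We keep the weights and means, and change the quadratic forms $R_i$. A sufficiently small nonzero change stays in $\Theta$ and is not a permutation of the components.

For three moments, let $\ell$ be a small nonzero linear form. Add $\ell(\ell_2-\ell_3)/w_1$, $\ell(\ell_3-\ell_1)/w_2$ and $\ell(\ell_1-\ell_2)/w_3$ to $R_1$, $R_2$ and $R_3$ respectively. This preserves $\sum_iw_iR_i$ and $\sum_iw_i\ell_iR_i$.

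For four moments, let $E\subseteq\mathbb R^k$ be spanned by $(\sqrt{w_i})_i$ and the vectors $(\sqrt{w_i}\,\mu_i(x))_i$ for $x\in\mathbb R^n$. Then $\dim E^\perp\ge2$ if $k\ge n+3$, and also if all means vanish. So there are rotations $O\ne I$, arbitrarily close to $I$, that fix $E$ pointwise.

Apply $O$ to the vector $(\sqrt{w_i}R_i)_i$. All four moments are preserved. The forms $R_i$ do change, because otherwise a nonzero row of $O-I$ would give an affine dependence among them. If all means vanish, then so does the fifth moment. $\square$
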